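# One Wrong Label: The Critical Width for Gradient Descent in Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A rectifier network with $m$ hidden neurons can represent every labeling of $n$ random points in dimension $d$ once its $md$ weights slightly outnumber the points. It has been conjectured that gradient descent from a random initialization finds such a fit at about the same size. This paper refutes the conjecture and identifies the correct width. For $d\le n\le d^{1.1}$, the width beyond which gradient descent fits all bounded labels is $d$ up to logarithmic factors, independently of $n$. In particular, the required number of weights is quadratic when $n$ is proportional to $d$. The counterexample is a halfspace with one label flipped. At widths that suffice to fit random labels, gradient descent switches off every neuron on the mislabeled point and converges to a spurious local minimum. Conversely, width $\tilde O(d+(n/d)^3)$ suffices for all bounded labels when $d\le n\le d^{3/2}$. The best earlier bound was of order $n+(n/d)^4$.

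## 1. Introduction

Rectifier networks are routinely trained to zero loss, even on meaningless labels (Zhang et al., 2017). Balduzzi et al. (2017) showed that backprop keeps pace with the *Taylor optimum*, the best solution to the convex approximations it meets during training. The quality of that optimum depends on which configurations of active neurons the optimizer visits. They left open when the visited configurations are good enough.

Later work settled the matter for very wide networks, and attention turned to how much width is needed. The usual benchmark has one hidden layer of $m$ rectifiers, Gaussian initial weights, $n$ random inputs in dimension $d$, arbitrary labels and the squared loss. Counting parameters shows that $md\ge n$ is necessary. Experiments suggest that a constant multiple of $n$ suffices (Oymak & Soltanolkotabi, 2020). Razborov (2022) records the conjecture that gradient descent converges to a global minimum in all, or nearly all, of the region $md\gg n$.

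However, ***the critical width is set by the input dimension***. Theorem 1 shows that gradient descent fits all bounded labels at width $\tilde O(d+(n/d)^3)$. Theorem 2 shows that it fails at width of order $d/\log d$, on $\pm1$ labels chosen without seeing the initialization. The bounds match up to logarithms for $d\le n\le d^{1.1}$. When $n$ is proportional to $d$, the failing network has $n^{2-o(1)}$ weights.

Section 3 explains the mechanism. The correctly labeled points drive half of the neurons across their kinks at the mislabeled point, whose own gradient then switches off the other half.

### 1.1. Comparison with related work

The table lists sufficient widths for training the hidden layer, ignoring logarithmic factors. The first three rows follow Razborov (2022).

| Source | Width |
|---|---|
| Du et al. (2019) | $n^6$ |
| Oymak & Soltanolkotabi (2020) | $n^4/d^3$ |
| Razborov (2022) | $n+(n/d)^4$ |
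| Theorem 1 | $d+(n/d)^3$ |

Razborov also treats a trained output layer, larger $n$, and labels bounded only in mean square. We borrow three tools from this line of work: the tangent kernel (Jacot et al., 2018), counting neurons near their kinks (Du et al., 2019), and uniform bounds on submatrices of the data (Razborov, 2022). Control of the distance from initialization cannot by itself go below width $n$. The weights typically travel a distance $\sqrt n$, and a move of length $O(\sqrt m)$ can silence all neurons on a datapoint. We therefore follow each datapoint separately.

Several results supported the conjecture. The kernel at initialization is invertible with $\tilde O(n)$ weights (Montanari & Zhong, 2022). Networks of that size can be trained from specially scaled initializations (Daniely, 2020a; Bombari et al., 2022; see also Chizat et al., 2019). One large gradient step suffices to classify random labels (Daniely, 2020b). Logarithmic width suffices when $d\gtrsim n^2$ (Dana et al., 2025).

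Known failures arise in other settings. These include population losses (Safran & Shamir, 2018), one-dimensional data (Holzmüller & Steinwart, 2022), small initializations (Boursier & Flammarion, 2024), and widths below $\log n$ (Dana et al., 2025). We know of no earlier polynomial gap between representation and training in the benchmark above. The dominance of the linear part of the kernel, which both of our proofs exploit, is well known (El Karoui, 2010; Hu et al., 2020).

## 2. Convergence of Narrow Rectifier Networks

### 2.1. What can the network represent?

The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere of $\mathbb R^d$, and form the rows of $X$. Let $\rho(z)=\max(0,z)$ and

$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\rho(w_j\cdot x),\qquad \ell(W)=\frac12\sum_{i=1}^n\big(f_W(x_i)-y_i\big)^2 .$$

As in Oymak & Soltanolkotabi (2020), the output weights are fixed and balanced. The width is even, with $a_j=1$ for $j\le m/2$ (the *positive* neurons) and $a_j=-1$ otherwise (the *negative* neurons). The initial weights $W^0$ have independent $\mathcal N(0,1)$ entries. Gradient descent iterates $W^{t+1}=W^t-\eta\nabla\ell(W^t)$, with $\rho'(0)=0$.

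Throughout, $d\le n\le d^{3/2}$ and $m\le d^{10}$. The cap on $m$ only serves union bounds. Write

$$\kappa=n/d,\qquad L=\log d .$$

The letters $c,C$ denote positive absolute constants. *With high probability* means with probability $1-o(1)$ as $d\to\infty$, at a rate independent of $n,m,\eta$.

**Observation 1** (capacity)**.** *If $m\ge C\kappa L$ then, with high probability, $\min_W\ell(W)=0$ for every $y\in\mathbb R^n$.*

Every failure below is therefore a failure of optimization.

### 2.2. Taylor Approximations and Activation Configurations

**Definition 1** (after Balduzzi et al., 2017)**.** *The **activation configuration** $A(W)$ is the $n\times m$ matrix with entries $\mathbf 1[w_j\cdot x_i>0]$. The **Jacobian** of a matrix $A\in[0,1]^{n\times m}$ is the linear map*

$$(J_AV)_i=\frac1{\sqrt m}\sum_j a_jA_{ij}\,V_j\cdot x_i .$$

Write $A^t=A(W^t)$ and $J_t=J_{A^t}$, and let $r^t=(f_{W^t}(x_i)-y_i)_i$ be the residual. The neural Taylor approximation at initialization replaces every $J_t$ by $J_0$. Its kernel is $K=J_0J_0^\top$. The true dynamics are

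$$W^{t+1}=W^t-\eta J_t^\top r^t,\qquad r^{t+1}=r^t+\bar J_t\,(W^{t+1}-W^t), \tag{1}$$

where $\bar J_t$ is the Jacobian of $\bar A^t$, the average of $A(W)$ over the segment from $W^t$ to $W^{t+1}$.

### 2.3. The Critical Width

The following theorems are proved in sections A2 and A3.

**Theorem 1** (width $d$ suffices)**.** *Let $m\ge(d+\kappa^3)L^{13}$ and $0<\eta\le c/\kappa$. With high probability, simultaneously for all $y\in[-1,1]^n$, gradient descent converges and*

$$\ell(W^t)\le(1-c\eta)^t\,\ell(W^0)\qquad\text{for all }t.$$

**Theorem 2** (one wrong label)**.** *Let $n^{0.9}\le m\le cd/L$ and $0<\eta\le c/\kappa$. Each of the following holds with high probability.*

- **(a)** *Put $x_*=x_n$, and take the labels*
$$y_i=\operatorname{sign}(x_i\cdot x_*)\quad(i<n),\qquad y_n=-1 .$$
*Gradient descent converges to a local minimum with loss exactly $1/2$. It fits the first $n-1$ labels. From some round on, no neuron is active on $x_*$.*
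- **(b)** *If the labels are instead independent random signs, gradient descent converges to zero loss.*

**Corollary** (critical width)**.** *For $d\le n\le d^{1.1}$, the width beyond which gradient descent fits every labeling in $[-1,1]^n$ with high probability lies between $cd/\log d$ and $2d\log^{13}d$.*

**Implications of the theorems.** For $n$ proportional to $d$, the conjecture predicts that polylogarithmic width is enough, whereas a guarantee for all labels needs nearly linear width. The quadratic parameter counts in earlier guarantees are thus essentially optimal in that regime. For larger $n$ the linear width requirement is unnecessary: width $\tilde O(d)$ fits $d^{4/3}$ points.

The failure occurs at arbitrarily small step sizes and lasts for all time. It also survives small perturbations of the labels, see the end of section A3. Part (b) shows why experiments with random labels need not reveal it.

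## 3. How Activation Configurations Are Lost

This section gives the intuition behind the proofs.

### 3.1. A Linear Signal Silences Half of the Neurons

Since $\rho(z)=z/2+|z|/2$, the network contains a linear model, and backprop fits that model first. A linear function of unit size on the sphere has slope about $\sqrt d$. Learning the halfspace therefore shifts $w_j\cdot x_*$ by about $a_j\sqrt{d/m}$.

The other inputs are almost orthogonal to $x_*$ and barely notice the shift. At $x_*$, it exceeds all the initial preactivations when $m\ll d/\log d$. Every negative neuron becomes inactive there.

The mislabeled point now asks for a smaller output. Its gradient reaches only the active neurons, which are all positive, and it pushes them down until they too are inactive.

**Observation 2** (silent points are traps)**.** *Suppose that $y_n=-1$, that $f_W(x_*)=0$, that all other labels are fitted, and that $w_j\cdot x_*<0$ for every negative neuron. Then $W$ is a local minimum with loss $1/2$.*

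The Taylor loss at $x_*$ is eventually the constant $1/2$. A regret bound relative to the Taylor optimum remains valid, but the optimum itself is poor.

### 3.2. More Data Does Not Strengthen the Push

Adding datapoints speeds up the linear model but does not increase the slope it must learn. Its effect on a datapoint stays of order $\sqrt{d/m}$ per neuron. The proof of Theorem 1 shows that all remaining interactions, including those created by crossing kinks, are of the same order up to logarithms. This is why the critical width does not grow with $n$ in the range of the corollary.

## 4. Discussion

Parameter counting does not predict when gradient descent fits a rectifier network. The obstruction is the loss of one datapoint's activations, which the gradient gives no means of restoring. This answers one form of a question of Balduzzi et al. (2017): the configurations reached by plain descent can be inadequate even with nearly $n^2$ weights.

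The results concern one hidden layer, fixed output weights and exact interpolation. The counterexample misses a single label. Several questions remain:

1. What is the critical width for $n>d^{1.1}$?
2. Does the flipped halfspace also defeat widths below $n^{0.9}$?
3. Do trained output weights or adaptive optimizers avoid the trap?

## References

- Balduzzi, McWilliams & Butler-Yeoman (2017). Neural Taylor approximations: convergence and exploration in rectifier networks. *ICML*.
- Bombari, Amani & Mondelli (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217.
- Boursier & Flammarion (2024). Early alignment in two-layer networks training is a two-edged sword. Preprint.
- Chen, Dafnis & Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*
- Chizat, Oyallon & Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
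- Dana, Pillaud-Vivien & Bach (2025). Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977.
- Daniely (2020a). Neural networks learning and memorization with (almost) no over-parameterization. arXiv:1911.09873.
- Daniely (2020b). Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. arXiv:2003.12895.
- Du, Zhai, Póczos & Singh (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- El Karoui (2010). The spectrum of kernel random matrices. *Ann. Statist.*
- Holzmüller & Steinwart (2022). Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*.
- Hu, Xiao, Adlam & Pennington (2020). The surprising simplicity of the early-time learning dynamics of neural networks. *NeurIPS*.
- Jacot, Gabriel & Hongler (2018). Neural tangent kernel. *NeurIPS*.
- Montanari & Zhong (2022). The interpolation phase transition in neural networks. *Ann. Statist.*
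- Oymak & Soltanolkotabi (2020). Towards moderate overparameterization. arXiv:1902.04674.
- Razborov (2022). Improved convergence guarantees for shallow neural networks. arXiv:2212.02323.
- Safran & Shamir (2018). Spurious local minima are common in two-layer ReLU neural networks. *ICML*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang, Bengio, Hardt, Recht & Vinyals (2017). Understanding deep learning requires rethinking generalization. *ICLR*.

# APPENDIX

## A1. Background on the initialization

The dimension $d$ is assumed large. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The submatrix $X_T$ has rows indexed by $T$. Column $j$ of a configuration $A$ is $A_j$. Put $z_{ij}=w^0_j\cdot x_i$ and $S^t=2A^t-1$. Every Jacobian satisfies $\|J_A\|\le\|X\|$.

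A random vector $\zeta$ is *$s$-subgaussian* if $\mathbb E e^{\langle\psi,\zeta\rangle}\le e^{s|\psi|^2}$ for all $\psi$. Besides textbook concentration inequalities, we use two results.

**Matrix Chernoff** (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$. With probability at least $1-n^{-20}$,
$$\lambda_{\min}(Y)\ge\tfrac12\lambda_{\min}(\mathbb EY)-CR\log n,\qquad \|Y\|\le C(\|\mathbb EY\|+R\log n).$$

**Gaussian Hölder** (Chen et al., 2015). Let $g_1,\dots,g_n$ be jointly Gaussian standard variables with covariance $\preceq pI$. For nonnegative measurable $\phi_i$,
$$\mathbb E\prod_i\phi_i(g_i)\le\prod_i\big(\mathbb E\phi_i(g_i)^p\big)^{1/p}.$$

Take $p=\|X\|^2$ and apply this to exponentials. For fixed $X$, standard Gaussian $w$, and $\phi$ either equal to $\rho$ or bounded by $1$, we find that

$$\text{the vector }\phi(Xw)-\mathbb E\phi(Xw)\text{ is }C\|X\|^2\text{-subgaussian.} \tag{2}$$

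For $\theta<1$ let $M_\theta$ be the matrix with entries $\mathbf 1[|z_{ij}|\le\theta]$. For $\theta\ge1$ let it be the all-ones matrix. The entries of $M_\theta$ have a common mean, which is at most $\theta$.

**Lemma 1.** *Let $m\ge d^{0.9}$. With high probability:*

- *(a) $|x_i\cdot x_k|\le C\sqrt{L/d}$ for $i\ne k$, and $\|X^\top X-\kappa I\|\le C\sqrt\kappa$. For all $T$, $\|X_T\|^2\le CL(1+|T|/d)$.*
- *(b) For all $\theta\ge d^{-1/2}$, each row of $M_\theta$ has at most $Cm\theta$ ones and each column at most $Cn\theta$. Each row of $A^0$ has mean $\frac12+O(\sqrt{L/m})$. All $|z_{ij}|$ and $|f_{W^0}(x_i)|$ are at most $C\sqrt L$.*
- *(c) $K\succeq cI$.*
- *(d) After subtracting their means, the matrices $S^0$, $(\rho(z_{ij}))$ and $M_\theta$ have squared operator norm at most $CL(n+m\kappa)$. Here $\theta\ge d^{-1/2}$ ranges over powers of two.*
- *(e) $|X^\top(S^0_j\circ Xx_k)|\le C\sqrt{\kappa L}$ for all $j,k$.*

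*Proof.* Part (a) follows from concentration on the sphere and the singular value bounds for isotropic subgaussian rows (Vershynin, 2018, Theorem 4.6.1), with a union bound over $T$. In particular $\|X\|^2\le C\kappa$.

For (b), the entries of a row of $(z_{ij})$ are independent standard Gaussians given $x_i$. The entries of a column are independent with bounded density given $w_j^0$, provided $|w^0_j|\ge\sqrt d/2$. Apply Chernoff bounds at dyadic values of $\theta$. The remaining claims are subgaussian tail bounds, using $\sum_ja_j=0$.

For (c), write $K=\frac1m\sum_j\operatorname{diag}(A^0_j)XX^\top\operatorname{diag}(A^0_j)$. Given $X$, its mean has entries $s/4+s\arcsin(s)/2\pi$, where $s=x_i\cdot x_k$. This power series has nonnegative coefficients and contains $s^4/12\pi$. Entrywise powers of $XX^\top$ are positive semidefinite. The fourth has unit diagonal and off-diagonal row sums $O(nL^2/d^2)=o(1)$. Hence $\mathbb EK\succeq cI$, and matrix Chernoff applies with $R=C\kappa/m$. This argument needs only $m\ge C\kappa L$.

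For (d), the centered columns are independent given $X$. Their covariance is $\preceq C\kappa I$ by (2), and their squared norms are at most $Cn$ when $|w^0_j|^2\le2d$. Truncate to that event and apply matrix Chernoff.

For (e), condition on $w^0_j$ and the lines $\mathbb Rx_i$. The signs $S^0_{ij}$ are then independent and uniform. Up to an overall sign, the vector in question is a Rademacher sum of fixed vectors whose squared norms add to $|Xx_k|^2\le C\kappa$. Apply the bounded differences inequality. □

Say that the entry $(i,j)$ *flips* at $W$ if $A(W)_{ij}\ne A^0_{ij}$. A flip requires

$$|z_{ij}|\le|(w_j-w_j^0)\cdot x_i|. \tag{3}$$

If $U_j$ is the set of flips in column $j$, the definition of the Jacobian gives

$$|(J_{A(W)}-J_0)^\top v|^2\le\frac1m\sum_j\|X_{U_j}\|^2\sum_{i\in U_j}v_i^2. \tag{4}$$

## A2. Proof of Theorem 1

The argument is deterministic on the event of Lemma 1. Define the convex sets

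$$\Omega_\lambda=\big\{W:\ |W-W^0|^2\le\lambda nL^2,\ \ |(W-W^0)x_i|^2\le\lambda m/L^7\text{ for all }i\big\}.$$

**Lemma 2.** *Uniformly over $W\in\Omega_1$,*
$$\|J_{A(W)}-J_0\|=o(1),\qquad \|A(W)-A^0\|^2\le CL^3md/\kappa,$$
*and each row has $o(m)$ flips.*

*Proof.* Let $\Delta_j=w_j-w^0_j$. Let $\theta_j$ be the least power of two that is at least $\max(1/\kappa,\,C_1|\Delta_j|\sqrt{L/d})$, for a large constant $C_1$. Then $\theta_j\ge d^{-1/2}$ and

$$\frac1m\sum_j\theta_j^2\le\frac C{\kappa^2}+\frac{C\kappa L^3}m\le\frac C{\kappa^2}. \tag{5}$$

The set $T_j=\{i:|\Delta_j\cdot x_i|>\theta_j\}$ has fewer than $d$ elements. Otherwise Lemma 1(a), applied to $d$ of them, would give $d\theta_j^2<CL|\Delta_j|^2$. Applying Lemma 1(a) to $T_j$ itself yields

$$\sum_j\sum_{i\in T_j}(\Delta_j\cdot x_i)^2\le CnL^3. \tag{6}$$

By (3), column $j$ has at most $Cn\theta_j+d\le Cn\theta_j$ flips. Each row has at most $Cm\theta+m/(L^7\theta^2)$ flips, which is $CmL^{-7/3}$ for $\theta=L^{-7/3}$. Now (4), (5) and Cauchy–Schwarz give

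$$\|J_{A(W)}-J_0\|^2\le\max_i\frac{CL\kappa}m\sum_{j:\,(i,j)\text{ flips}}\theta_j\le CL\cdot L^{-7/6}=o(1).$$

For the second bound, the absolute entries of $A(W)-A^0$ are dominated by those of $M+H$. Column $j$ of $M$ is column $j$ of $M_{\theta_j}$, and $H$ indicates the flips with $i\in T_j$. Note that $n\le m\kappa\le md/\kappa$.

Subtract from each column of $M$ the mean of the corresponding $M_{\theta_j}$, and group the columns by the $O(L)$ values of $\theta_j$. Lemma 1(d) and (5) give
$$\|M\|^2\le2n\sum_j\theta_j^2+CL^2m\kappa\le CL^2md/\kappa .$$

Consider a submatrix of $H$ with $s$ entries. For dyadic $\theta\ge1/\kappa$, each of its ones is either a one of $M_\theta$ or contributes at least $\theta^2$ to (6). Its number of ones therefore satisfies
$$N\le\theta s+C\sqrt{Lm\kappa s}+CnL^3/\theta^2 .$$
Choose $\theta$ of order $\max(1/\kappa,(nL^3/s)^{1/3})$. Since $s\le nm$ and $m\ge\kappa^3L^{13}$,
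$$N^2/s\le C\big(nm/\kappa^2+L^2nm^{1/3}+Lm\kappa\big)\le CLmd/\kappa .$$

A nonnegative unit vector with decreasing entries equals $\sum_k(v_k-v_{k+1})\mathbf 1_{\{1,\dots,k\}}$, and
$$\sum_k(v_k-v_{k+1})\sqrt k=\sum_kv_k(\sqrt k-\sqrt{k-1})\le C\sqrt L .$$
Decomposing both top singular vectors of $H$ in this way gives $\|H\|\le CL\max N/\sqrt s$, where the maximum is over submatrices. □

By convexity, the norm bounds of Lemma 2 also hold for averages over segments in $\Omega_1$.

*Proof of the theorem.* We have $|r^0|\le C\sqrt{nL}$. Write $g^t=J_t^\top r^t$. Suppose inductively that $W^0,\dots,W^T\in\Omega_{1/4}$ and $|r^T|\le|r^0|$. Then $\eta|g^T|\le C\sqrt{dL}$, so $W^{T+1}\in\Omega_1$. All sums below run over $t\le T$.

**Descent.** Lemmas 1(c) and 2 give $|g^t|\ge c|r^t|$ and $\|\bar J_t-J_t\|=o(1)$. By (1),
$$|r^{t+1}|^2\le|r^t|^2-(2-o(1))\eta|g^t|^2+C\kappa\eta^2|g^t|^2\le|r^t|^2-\eta|g^t|^2 .$$
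This is the claimed rate. It also gives $\eta|g^t|\le C(|r^t|-|r^{t+1}|)$, so

$$\sum\eta|g^t|+\sum\eta|r^t|\le C\sqrt{nL}. \tag{7}$$

Thus $W^{T+1}$ satisfies the first condition in $\Omega_{1/4}$.

**One datapoint.** Fix $k$, and put $\omega=Xx_k$ and $q^t=\langle\omega,r^t\rangle$. A step changes $w_j\cdot x_k$ by $-\eta a_jV^t_j/\sqrt m$, where

$$V^t_j=\sum_iA^t_{ij}\omega_ir^t_i=\tfrac12q^t+\tfrac12S^t_{kj}r^t_k+e^t_j,\qquad e^t_j=\tfrac12\sum_{i\ne k}S^t_{ij}\omega_ir^t_i. \tag{8}$$

Let $E^t=|e^t|/\sqrt m$. Lemmas 1 and 2 give $E^t\le C\|S^t\|\sqrt{L/(md)}\,|r^t|\le CL^2\kappa^{-1/2}|r^t|$. Hence $\sum\eta E^t\le CL^{5/2}\sqrt d$.

Next we show that $q^t$ relaxes at rate $\kappa$. Lemma 1(a,e) and Lemma 2 give
$$\Big|\bar J_t^\top\omega-\frac{\kappa}{2\sqrt m}\,a\,x_k^\top\Big|\le C\sqrt{\kappa L}.$$
Since $q^{t+1}=q^t-\eta\langle\bar J_t^\top\omega,g^t\rangle$, it follows that
$$q^{t+1}=q^t-\frac{\eta\kappa}{2m}\sum_jV^t_j+O\big(\eta\sqrt{\kappa L}\,|g^t|\big).$$
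Row $k$ of $S^t$ has mean $o(1)$. Substituting (8),
$$|q^{t+1}|\le(1-\eta\kappa/4)|q^t|+\eta\kappa\big(o(1)|r^t_k|+E^t\big)+C\eta\sqrt{\kappa L}\,|g^t| .$$
Sum over $t$, using (7) and $|q^0|\le C\kappa\sqrt{dL}$:

$$\sum\eta|q^t|\le o(1)\sum\eta|r^t_k|+CL^{5/2}\sqrt d. \tag{9}$$

Finally, $r^{t+1}_k=r^t_k-\frac\eta m\sum_j\bar A^t_{kj}V^t_j$, and $\frac1m\sum_j\bar A^t_{kj}S^t_{kj}=\frac12+o(1)$. Therefore $|r^{t+1}_k|\le(1-\eta/5)|r^t_k|+\eta(|q^t|+E^t)$, and

$$\sum\eta|r^t_k|\le5\sum\eta|q^t|+CL^{5/2}\sqrt d. \tag{10}$$

Together, (9) and (10) bound both sums by $CL^{5/2}\sqrt d$. By (8),
$$|(W^{T+1}-W^0)x_k|^2\le CL^5d\le Cm/L^8 .$$
Hence $W^{T+1}\in\Omega_{1/4}$, which closes the induction. The weights converge by (7). □

## A3. Proof of Theorem 2

We first prove (a). In this section $X$, $y$, $r^t$, $A^t$, $J_t$ and $K$ refer to the first $n-1$ datapoints, to which Lemma 1 also applies. Put $\mu=m^{1/9}$, so that
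$$\kappa\le n/m\le\mu .$$
The symbol $\lesssim$ hides constants and fixed powers of $L$, which are smaller than any positive power of $\mu$.

Let $\omega=Xx_*$ and $v_j=A^0_j\circ\omega$. Define

$$u^t_j=a_j\sqrt m\;w^t_j\cdot x_*,\qquad r^t_*=1+f_{W^t}(x_*),\qquad k^t_j=\eta\,r^t_*\,\mathbf 1[w^t_j\cdot x_*>0].$$

We call $k_j^t$ the *kick* that $x_*$ gives neuron $j$. If $Q^t$ has rows $a_jk^t_jx_*/\sqrt m$, then $W^{t+1}=W^t-\eta J_t^\top r^t-Q^t$. Consequently

$$u^{t+1}_j=u^t_j-\eta\langle A^t_j\circ\omega,r^t\rangle-k^t_j,\qquad r^t_*=1+\frac1m\sum_j\mathbf 1[w^t_j\cdot x_*>0]\,u^t_j. \tag{11}$$

We compare this with the Taylor dynamics *driven by the same kicks*. Start from $\tilde W^0=W^0$ and set
$$\tilde W^{t+1}=\tilde W^t-\eta J_0^\top\tilde r^t-Q^t,\qquad \tilde r^t=r^0+J_0(\tilde W^t-W^0).$$
The matrix $P=I-\eta K$ satisfies $0\preceq P\preceq(1-c\eta)I$. Writing $P^t$ for its powers,

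$$\tilde r^t=P^tr^0-\sum_{s<t}\frac1m\sum_jk^s_j\,P^{t-1-s}v_j. \tag{12}$$

**Step 1: the response of the Taylor dynamics.** Define
$$h_t=\tfrac1d\operatorname{tr}(P^tXX^\top),\qquad\chi_t=\tfrac14\langle\omega,P^t\omega\rangle,\qquad\beta=\sqrt{d/2\pi}.$$
Both $h_t$ and $\chi_t$ are nonnegative. Let $\Psi$ consist of the coordinate vectors and the normalizations of the nonzero vectors $A^0_l\circ Xx_i$, for $l\le m$ and $i<n$. Let $\mathcal B=\{r^0,\sqrt d\,v_1,\dots,\sqrt d\,v_m\}$.

**Lemma 3.** *With high probability, summing over all $t\ge0$:*

- *(i) $\sum\eta h_t\le5$ and $\sum\eta\chi_t\le1.1$.*
- *(ii) $\sum\eta\max_{\psi\in\Psi,\,b\in\mathcal B}|\langle\psi,P^tb\rangle|\lesssim\sqrt\mu$.*
- *(iii) $\sum\eta\max_{l\ne j}|\langle v_l,P^tv_j\rangle-\chi_t|=o(1)$.*
- *(iv) $\sum\eta\max_l|\langle v_l,P^tr^0\rangle+\beta h_t|=o(\sqrt d)$.*

*Proof.* (i) Let $\alpha$ be the vector of row means of $A^0$. For a unit vector $g$ we have $J_0(ag^\top/\sqrt m)=\alpha\circ Xg$. This is within $C\sqrt{\kappa L/m}$ of $Xg/2$. Since $\|K^{-1/2}J_0\|=1$ and $K\succeq cI$, we get $\|K^{-1/2}X\|\le2+o(1)$. Now use $\sum\eta P^t=K^{-1}$.

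The other parts use the following principle. Suppose that for each $t$ we have polynomially many variables, each conditionally $s(1-c\eta)^{2t}$-subgaussian. Their largest absolute value has mean at most $C\sqrt{sL}\,(1-c\eta)^t$. By Markov's inequality, the $\eta$-weighted sum of these maxima is $\lesssim\sqrt s$ with high probability. Each time we condition, we restrict to outcomes where the conditioned variables satisfy the relevant bounds of Lemma 1.

(ii) Write $r^0=f^0-y$, where $f^0$ is the vector of initial outputs. Given $X$ and $W^0$, the point $x_*$ is uniform on the sphere. So each $\sqrt d\,v_j$ is $C\kappa$-subgaussian, and so is $y$ by (2).

For $f^0$, condition on $X$ and the unordered pairs $\{w^0_j,w^0_{j+m/2}\}$. This fixes $P$ and the set $\Psi$. The vector $f^0$ becomes a Rademacher sum of the vectors $(\rho(Xw^0_j)-\rho(Xw^0_{j+m/2}))/\sqrt m$. By Lemma 1(d) it is $CL\mu$-subgaussian. The principle gives (ii).

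(iii) Fix $l$, and let $b$ be $y$, $\sqrt d\,\omega$, or $\sqrt d\,v_j$ with $j\ne l$. Then $|b|\le C\sqrt n$, and $b$ does not depend on $w^0_l$. Obtain $P_l$ from $P$ by deleting the term of neuron $l$ from $K$. That term has norm at most $C\kappa/m$, so
$$\|P^t-P_l^t\|\le Ct\eta(\kappa/m)(1-c\eta)^{t-1},\qquad \sum\eta\|P^t-P_l^t\|\le C\kappa/m .$$
The vector $\omega\circ P_l^tb$ does not depend on $w^0_l$ and has norm $\lesssim\sqrt\kappa\,(1-c\eta)^t$. By (2), $S^0_l$ is $C\kappa$-subgaussian. The principle therefore gives

$$\sum\eta\max_{l,b}|\langle S^0_l\circ\omega,P^tb\rangle|\lesssim\kappa+\sqrt d\,\kappa^2/m, \tag{13}$$

so the left side is $o(\sqrt d)$. Since $v_l=\frac12(\omega+S^0_l\circ\omega)$,
$$\langle v_l,P^tv_j\rangle-\chi_t=\tfrac12\langle S^0_l\circ\omega,P^tv_j\rangle+\tfrac14\langle S^0_j\circ\omega,P^t\omega\rangle,$$
and (iii) follows.

(iv) Given $X$ and $W^0$, the variable $\langle v_l,P^tf^0\rangle$ is linear in $x_*$. Its coefficient vector has norm $\lesssim\sqrt{\kappa n}\,(1-c\eta)^t$. Its total contribution is thus $\lesssim\kappa$. By (13), it remains to compare $\frac12\langle\omega,P^ty\rangle$ with $\beta h_t$.

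Write $x_*=g/|g|$ with $g$ standard Gaussian, and let $Y_t=\langle Xg,P^t\operatorname{sign}(Xg)\rangle$. Over $g$, its mean is $\sqrt{2/\pi}\,dh_t$. Replace the sign function by its linear interpolation on $[-\theta,\theta]$. By Cauchy–Schwarz, this changes $Y_t$ by at most $n\sqrt\theta\,\|P^t\|$ in mean absolute value. By the Gaussian Poincaré inequality, the new variable has standard deviation at most $C\sqrt{\kappa n}\,\|P^t\|/\theta$. Taking $\theta=d^{-1/3}$ gives
$$\mathbb E\sum\eta|Y_t-\mathbb EY_t|\le C\kappa d^{5/6}=o(d).$$
Conclude using Markov's inequality, part (i), and $|g|=(1+o(1))\sqrt d$. □

**Step 2: the network follows the Taylor dynamics.** From here on the argument is deterministic. Let $\bar k^s=\frac1m\sum_jk^s_j$, and define errors $\xi^t_j$ by rewriting (11) as

$$u^{t+1}_j=u^t_j+\eta\Big(\beta h_t+\sum_{s<t}\chi_{t-1-s}\,\bar k^s+\xi^t_j\Big)-k^t_j. \tag{14}$$

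Put $\varepsilon^t=r^t-\tilde r^t$ and $D^t=W^t-\tilde W^t$, and let
$$Z_T=\sum_{t<T}\big(\eta|\varepsilon^t|+|D^{t+1}-D^t|\big),\qquad Z_*=\sqrt m\,\mu^{-7/12}.$$

**Lemma 4.** *Fix a constant $C_*$. Suppose that $Z_T\le Z_*$, and that $\sum_{t<T}|k^t_j|\le C_*\sqrt d$ for all $j$. Then $Z_{T+1}\le Z_*$ and $\sum_{t\le T}\eta|\xi^t_j|=o(\sqrt d)$, uniformly in $j$ and $T$.*

*Proof.* Equation (12) and Lemma 3(ii) give, summing over $t\le T$,

$$\sum\eta|\tilde r^t|\lesssim\sqrt n,\qquad\sum\eta|\tilde r^t|_\infty\lesssim\sqrt\mu,\qquad\sum\eta\max_{i,l}|(J_0^\top\tilde r^t)_l\cdot x_i|\lesssim\frac\mu{\sqrt m}. \tag{15}$$

The last bound uses $|A^0_l\circ Xx_i|\le C\sqrt\kappa$. We now count the flips at an arbitrary point $W=\tilde W+D$ of the polygonal path through $W^0,\dots,W^T$.

*Columns.* Each neuron has moved by at most
$$m^{-1/2}\Big(\|X\|\sum_{t<T}\eta|r^t|+C_*\sqrt d\Big)\lesssim\sqrt{\kappa n/m}.$$
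By (3), its column has $\lesssim n\theta+n\kappa^2/(m\theta^2)$ flips. With $\theta=\mu^{-7/3}$, the largest column count $N$ satisfies

$$N\lesssim m\mu^{-4/3},\qquad\text{and so }N\le d. \tag{16}$$

*Rows.* The kicks move each $w_j\cdot x_i$ by $\lesssim m^{-1/2}$ in total. With (15), this gives $|(\tilde w_j-w^0_j)\cdot x_i|\lesssim\mu^{-7/2}$. By (3), the fraction $\varphi_i$ of flips in row $i$ is at most $C\theta+|Dx_i|^2/(m\theta^2)$ for every $\theta\ge\mu^{-10/3}$. Thus
$$\varphi_i\le C\mu^{-10/3}+C\big(|Dx_i|^2/m\big)^{1/3}.$$
Since $|D|^2\le m/\mu$, the ratio $|Dx_i|^2/m$ is at most $1/\mu$. Its average over $i$ is at most $C\kappa/(n\mu)\le C\mu^{-10}$. Jensen's inequality gives

$$\max_i\varphi_i\lesssim\mu^{-1/3},\qquad\frac1n\sum_i\varphi_i\le\Big(\frac1n\sum_i\varphi_i^2\Big)^{1/2}\lesssim\mu^{-10/3}. \tag{17}$$

By (4) and (16), $|(J_{A(W)}-J_0)^\top v|^2\lesssim\sum_i\varphi_iv_i^2$. In particular $\|J_{A(W)}-J_0\|\lesssim\mu^{-1/6}$.

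*Error equations.* Subtracting the two dynamics gives
$$D^{t+1}-D^t=-\eta J_0^\top\varepsilon^t-p^t,\qquad\varepsilon^{t+1}=P\varepsilon^t-J_0p^t+\bar p^t,$$
where
$$p^t=\eta(J_t-J_0)^\top(\varepsilon^t+\tilde r^t),\qquad\bar p^t=(\bar J_t-J_0)\big(D^{t+1}-D^t-\eta J_0^\top\tilde r^t-Q^t\big).$$
The spectrum of $K$ lies in $[c,C\kappa]$. For $s\in\{0,\frac12,1\}$ this gives $\|K^sP^t\|\le C\min(\kappa,1/(\eta t))\,e^{-c\eta t}$, so $\sum\eta\|K^sP^t\|\le CL$. Solving the recursion from $\varepsilon^0=0$ and summing,
$$Z_{T+1}\lesssim\sum_{t\le T}|p^t|+\sum_{t<T}|\bar p^t| .$$
All configurations on the right belong to the path through $W^0,\dots,W^T$, so (15)–(17) apply:

- The terms with $\varepsilon^t$ and $D^{t+1}-D^t$ contribute $\lesssim\mu^{-1/6}Z_{T+1}$.
- The term with $\tilde r^t$ in $p^t$ contributes $\lesssim\sqrt\mu\,(n\mu^{-10/3})^{1/2}\le\sqrt m\,\mu^{-2/3}$.
- For any $V$, entry $i$ of $(J_{A(W)}-J_0)V$ is at most $\sqrt m\,\varphi_i\max_l|V_l\cdot x_i|$ in size. So the term with $J_0^\top\tilde r^t$ contributes $\lesssim\mu\sqrt n\,\mu^{-10/3}\le\sqrt m\,\mu^{-2/3}$.
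- The term with $Q^t$ contributes at most $\frac1m\sum_{j,t}|k^t_j|\,|(\bar A^t_j-A^0_j)\circ\omega|\lesssim\sqrt d\sqrt{N/d}\lesssim\sqrt m\,\mu^{-2/3}$.

Hence $Z_{T+1}\lesssim\sqrt m\,\mu^{-2/3}$, and so $Z_{T+1}\le Z_*$.

*The force on a neuron.* Split
$$\langle A^t_l\circ\omega,r^t\rangle=\langle v_l,\tilde r^t\rangle+\langle v_l,\varepsilon^t\rangle+\langle(A^t_l-A^0_l)\circ\omega,r^t\rangle .$$
The $\eta$-weighted absolute sum of the second term is at most $C\sqrt\kappa Z_*$. That of the third is $\lesssim\sqrt{Nn/d}\lesssim\sqrt m\,\mu^{-1/6}$. Both are $o(\sqrt d)$.

In the first term substitute (12). Lemma 3(iii,iv) produces the two main terms of (14) with total error $o(\sqrt d)$. The diagonal term $j=l$, which Lemma 3 excludes, adds at most $C\kappa\sqrt d/m=o(\sqrt d)$. □

**Step 3: the dynamics at the mislabeled point.** Fix a small absolute constant $\tau$. Choose the constant $c$ in the theorem so that $\eta\le\tau/\kappa$ and $|u^0_j|\le C\sqrt{mL}\le\tau^2\sqrt d$. Pick $t_0$ with $\tau\le\kappa\eta t_0\le2\tau$. In the next proof, $C$ does not depend on $\tau$.

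**Lemma 5.** *There is an absolute constant $C_*$ with the following property. Suppose that $\sum_{t\le T}\eta|\xi^t_j|\le\tau^2\sqrt d$ for all $j$. Then $\sum_{t\le T}|k^t_j|\le C_*\sqrt d$ for all $j$. Moreover, every negative neuron has $u^t_j\ge\tau\beta/4$ for $t_0\le t\le T$.*

*Proof.* For $t<t_0$ we have $(1-C\tau)I\preceq P^t\preceq I$, so $\kappa/2\le h_t\le\kappa$. Hence
$$\tau\beta/2\le\sum_{t<t_0}\eta\beta h_t\le2\tau\beta .$$
Call a round $t\le T$ *early* if $t<t_0$, and *late* otherwise. Let $B$ be the largest $|u^t_j|$ in an early round. By (11), the early kicks on any neuron total at most $2\tau(1+B)$ in absolute value. By (14) and Lemma 3(i),
$$B\le2\tau^2\sqrt d+2\tau\beta+6\tau(1+B).$$
So $B\le C\tau\sqrt d$, and the early kicks on any neuron total at most $C\tau^2\sqrt d$.

We now induct over late rounds. In a round where every negative neuron has $u_j>0$, all of them are inactive on $x_*$. They receive no kick, we have $r_*\ge1$, and all kicks are nonnegative. Sum (14) for a negative neuron. Since $h$ and $\chi$ are nonnegative, only the initial value, the errors and the early kicks can contribute negatively. Therefore
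$$u^t_j\ge\tau\beta/2-C\tau^2\sqrt d\ge\tau\beta/4 .$$
This holds at $t=t_0$ and propagates to every late round.

Let $I$ be the largest total of late kicks on one neuron. Only half of the neurons receive late kicks, so $\sum_{t\le T}|\bar k^t|\le I/2+C\sqrt d$. By (14) and Lemma 3(i), in every late round a positive neuron satisfies
$$u^t_j\le V-\sum_{t_0\le s<t}k^s_j,\qquad V:=C\sqrt d+0.55\,I .$$
It is kicked only when $u^t_j>0$, and a single kick is at most $\eta(1+V)$. Considering its last kick gives $I\le V+\eta(1+V)$. Since $\eta\le0.1$, we conclude that $I\le C\sqrt d$. □

**Conclusion.** The hypotheses of Lemma 4 hold trivially at $T=0$. Lemmas 4 and 5 carry them from $T$ to $T+1$, so they hold for every $T$.

By (15) and the bound on $Z_T$, the sum $\sum_t\eta|r^t|$ is finite. So is $\sum_{t,j}|k^t_j|$. Hence $r^t\to0$ and the weights converge. From round $t_0$ on, each nonzero kick is at least $\eta$, so there are only finitely many. Eventually no neuron is active on $x_*$.

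In the limit $f_W(x_*)=0$, and every negative neuron has $w_j\cdot x_*\le-\tau\beta/(4\sqrt m)$. Observation 2 completes the proof of (a).

For (b), treat all $n$ points as ordinary datapoints and set every kick to zero. Independent signs are $C$-subgaussian, so Lemma 3(ii) holds for $b=r^0$. The induction on $Z_T$ in Lemma 4 uses no other part of Lemma 3. It gives $\sum_t\eta|r^t|<\infty$, so the weights converge and the loss tends to zero. □

**Perturbed labels.** Moving the labels in (a) by at most $1/2$ in Euclidean norm changes the sums in Lemma 3(ii,iv) by $O(\sqrt\kappa)$. It replaces the constant $1$ in $r_*$ by a number in $[\frac12,\frac32]$. The proof is otherwise unchanged, and the limiting loss is $y_n^2/2$. Gradient descent therefore fails on an open set of labels.

## A4. Proof of the Observations

**Proof of observation 1.** Keep the initial weights of the positive neurons and make the negative neurons copies of them. The resulting network is identically zero. Almost surely no preactivation vanishes, so the outputs are linear in the weights nearby. Their Jacobian is onto, by the proof of Lemma 1(c) with $m/2$ neurons. The attainable outputs therefore contain a neighborhood of the origin. By positive homogeneity, they are all of $\mathbb R^n$. □

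**Proof of observation 2.** The negative neurons remain inactive on $x_*$ in a neighborhood of $W$. There the output at $x_*$ is nonnegative, so the loss is at least $1/2=\ell(W)$. □
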